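# Kernel random matrices of concentrated data at any sample size: an optimal second-moment law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study positive semidefinite kernel matrices built from $n$ independent samples whose feature vectors satisfy a Poincaré inequality with constant $\sigma^2$. We prove that the square roots of the ordered eigenvalues lie, in root mean square, within $C\sigma$ of explicit numbers that depend only on the second moments of the features. The constant $C$ is universal and the order $\sigma$ is optimal. No condition is imposed on the sample size, the dimension, the means or the number of classes. A local form of the estimate places all these square roots within $O(\sigma n^{1/4})$ of their predictions. When $\sigma^4n\to0$, it also determines the alignments of the eigenvectors of isolated simple eigenvalues. For the kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/p)$ and data produced by $L$-Lipschitz generators, one has $\sigma^2=2L^2/p$.

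***Index Terms***— Kernel matrices, spectral clustering, Poincaré inequality, expected characteristic polynomials, GANs.

## 1. INTRODUCTION

Random matrix predictions for kernel methods rest on the idea that two moments of the data determine the spectrum of the kernel matrix $\mathbf K$. When the number $n$ of samples is proportional to their dimension $p$, this can be shown by an entrywise Taylor expansion [1, 2]. Seddik, Tamaazousti and Couillet [3] extended the expansion from Gaussian mixtures to mixtures of concentrated vectors [4], a class that contains the outputs of Lipschitz generative networks; see also [5]. Their analysis requires $n\asymp p$, finitely many classes, and growth conditions on the class statistics.

Later work has moved in several directions. The regimes $n\asymp p^\ell$ have been treated for spherical data and for independent coordinates [6, 7, 8]. For Gram matrices, concentration of quadratic forms yields a limiting spectral distribution [9]. In a stronger form it yields local laws [10, 11], which are very precise but need proportional dimensions, a common bounded covariance and a regular spectral domain. Dimension-free spectral laws are studied in [12]. The comparisons of [13, 14] allow general variance patterns, for Gaussian matrices or sums of small independent terms, with errors that grow with the total variance.

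This paper asks how accurately second moments determine the spectrum when *only* independence and concentration are known. If the feature vectors fluctuate at scale $\sigma$, each singular value of the feature matrix stays within about $\sigma$ of its own expectation. That expectation, however, may depend on the whole distribution. We show that, in root mean square, second moments determine it to the same precision $\sigma$, whatever the size and norm of the matrix. To our knowledge, no estimate of this kind was available.

The predicted eigenvalues are the roots of the expected characteristic polynomial of $\mathbf K$. These roots are real by a theorem of Marcus, Spielman and Srivastava [15], and their use as deterministic models of random spectra comes from finite free probability [16]. As in [15, 17, 18], we proceed one sample at a time, and we localize in the manner of Helffer and Sjöstrand [19]. The main new point is that, on average and up to a fourth-order error, revealing a sample transports roots across a location only to the extent that roots are already nearby. This replaces the stability analysis of a fixed point equation.

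*Notation*: $\|\cdot\|$ is the Hilbert or operator norm, $\|\cdot\|_q$ the $L^q$ norm of a random variable, and $[n]=\{1,\dots,n\}$. We write $\mathbf P=\mathbf I-\frac1n\mathbf 1\mathbf 1^\intercal$ and $\nu(g)=\int g\,d\nu$. The letters $C,c$ denote positive universal constants. A square integrable random vector $\mathbf y$ in a real separable Hilbert space belongs to $\mathcal P(\sigma)$ if
$$\operatorname{Var}g(\mathbf y)\le\sigma^2\,\mathbb E|\nabla g|^2(\mathbf y)$$
for every locally Lipschitz function $g$ of finitely many linear forms. Here $|\nabla g|$ is the local Lipschitz constant.

**Remark 1.** *A standard Gaussian vector belongs to $\mathcal P(1)$. If $\mathbf x\in\mathcal P(L)$ in $\mathbb R^p$ and $\Phi$ is $a$-Lipschitz, then $\Phi(\mathbf x)\in\mathcal P(aL)$. If the $\mathbf y_i\in\mathcal P(\sigma)$ are independent, every function $g(\mathbf y_1,\dots,\mathbf y_n)$ that is 1-Lipschitz for the Frobenius norm satisfies*
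$$\operatorname{Var}g\le\sigma^2,\qquad \mathbb P\{|g-\mathbb Eg|>t\sigma\}\le Ce^{-ct}.\tag{1}$$
*These facts are classical [20].*

## 2. MODEL SETTING AND ASSUMPTIONS

**Assumption 1** (Data). *The vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are independent and belong to $\mathcal P(L)$.*

Each sample may have its own law. Dimension-free concentration implies a Poincaré inequality [21], so the concentration hypothesis of [3] implies Assumption 1 with $L=O(1)$.

**Assumption 2** (Kernel). *The kernel $\kappa$ is positive semidefinite and*
$$\kappa(\mathbf x,\mathbf x)+\kappa(\mathbf x',\mathbf x')-2\kappa(\mathbf x,\mathbf x')\le a^2\|\mathbf x-\mathbf x'\|^2 .$$

Equivalently, the feature map $\Phi$ of $\kappa$ is $a$-Lipschitz. With $\mathbf y_i=\Phi(\mathbf x_i)$ and $\sigma=aL$, the kernel matrix takes the form
$$\mathbf K=\{\langle\mathbf y_i,\mathbf y_j\rangle\}_{i,j=1}^n,\qquad \mathbf y_1,\dots,\mathbf y_n\in\mathcal P(\sigma)\text{ independent}.\tag{2}$$
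All our results hold for any matrix of the form (2).

## 3. MAIN RESULTS

We first introduce the deterministic equivalent. Let $\Pi(\lambda)=\mathbb E\det(\lambda\mathbf I-\mathbf K)$.

**Lemma 1** (Deterministic equivalent, after [15]). *The polynomial $\Pi$ depends only on the second moments $\boldsymbol\Sigma_i=\mathbb E\,\mathbf y_i\otimes\mathbf y_i$. Its roots are real and nonnegative.*

We denote the roots by $\gamma_1^2\ge\dots\ge\gamma_n^2$ and the eigenvalues of $\mathbf K$ by $s_1^2\ge\dots\ge s_n^2$, with $\gamma_j,s_j\ge0$. For identically distributed samples, the Cauchy–Binet formula gives
$$\Pi(\lambda)=\sum_{m=0}^n(-1)^m\frac{n!}{(n-m)!}\,e_m\,\lambda^{n-m},$$
where $e_m$ is the $m$-th elementary symmetric function of the eigenvalues of $\boldsymbol\Sigma_1$, that is, of the Mercer eigenvalues of the kernel.

Each $s_j$ is a singular value of $[\mathbf y_1,\dots,\mathbf y_n]$ and therefore obeys (1). The issue is to locate $\mathbb Es_j$. Define the weights
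$$u_{x,w}(t)=\frac{w^2}{w^2+(t-x)^2}.$$

**Theorem 1** (Location of the eigenvalues). *Let $\mathbf K$ be as in (2). For all $x\ge0$ and $0<\Delta\le w$,*
$$\sum_{j:\ |\mathbb Es_j-\gamma_j|>\Delta}u_{x,w}(\gamma_j)\ \le\ C\Big(\frac\sigma\Delta\Big)^4\sum_{j=1}^nu_{x,w}(\gamma_j).\tag{3}$$
*In particular, for every $t>0$,*
$$\#\{j:|\mathbb Es_j-\gamma_j|>t\sigma\}\le Cn/t^4.\tag{4}$$

**Corollary 1.** *Let $\mathbf K$ be as in (2). Then:*

*i. $\displaystyle\mathbb E\,\frac1n\sum_{j=1}^n(s_j-\gamma_j)^2\le C\sigma^2$.*

*ii. $\mathbb E\max_j|s_j-\gamma_j|\le C\sigma n^{1/4}$.*

*iii. If at most $k$ indices $l$ satisfy $|\gamma_l-\gamma_j|<g$, then $\mathbb E|s_j-\gamma_j|\le C(\sigma k^{1/4}+\sigma^2\sqrt n/g)$.*

Universality follows at once. The covariance of $\mathbf y_i$ is at most $\sigma^2\mathbf I$, so a Gaussian vector with the same mean and covariance also belongs to $\mathcal P(\sigma)$. The Gram matrix of independent such Gaussian vectors has the same polynomial $\Pi$. Writing $s_j^{\rm G}$ for the square roots of its eigenvalues, we obtain
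$$\mathbb E\,\frac1n\sum_{j=1}^n(s_j-s_j^{\rm G})^2\le C\sigma^2,\qquad \mathbb E\max_j|s_j-s_j^{\rm G}|\le C\sigma n^{1/4}.\tag{5}$$

The root mean square order $\sigma$ cannot be improved.

**Proposition 1** (Optimality).

*i. For all $n$ and $\sigma$, there are two models (2) with the same means and covariances for which $\mathbb E\frac1n\sum_j(s_j-s'_j)^2\ge c\sigma^2$ under every coupling.*

*ii. For all $\sigma\le1/2$ and $n\ge C$, and all sufficiently large $p$, there is a model (2) with $\mathbb E\frac1n\sum_j(s_j-\gamma_j)^2\ge c\sigma^2$ in which the kernel is $\exp(-\|\mathbf x-\mathbf x'\|^2/p)$ and the samples come from a single Lipschitz generator.*

Spectral clustering uses the isolated eigenvectors of the centered matrix $\mathbf{PKP}$, and its performance is commonly measured by their alignment with the class indicators. The next result determines these alignments.

**Theorem 2** (Centering and isolated eigenvectors). *Let $\mathbf K$ be as in (2).*

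*i. Lemma 1, Theorem 1 and Corollary 1 remain true with $\mathbf{PKP}$ in place of $\mathbf K$.*

*ii. Let $\Pi$ and $r_l=\gamma_l^2$ now refer to $\mathbf{PKP}$. Consider a sequence of models with $\sigma^4n\to0$, and indices $j$ such that $|r_l-r_j|\ge g(1+r_j)$ for all $l\ne j$, with $g>0$ fixed. Let $\mathbf v_j$ be the $j$-th unit eigenvector of $\mathbf{PKP}$. Then, for any deterministic unit vectors $\mathbf b\perp\mathbf 1$,*
$$(\mathbf b^\intercal\mathbf v_j)^2=\frac{\mathbf b^\intercal\,\mathbb E\operatorname{adj}(r_j\mathbf I-\mathbf{PKP})\,\mathbf b}{\Pi'(r_j)}+O_{\mathbb P}\big((\sigma^4n)^{1/8}\big).$$

*In both parts, the deterministic quantities depend only on the means and covariances of the $\mathbf y_i$; after centering, this replaces the dependence on the $\boldsymbol\Sigma_i$ alone stated in Lemma 1.*

## 4. APPLICATION TO GAN-GENERATED DATA

Let $\mathbf x_i=\mathcal G_i(\boldsymbol\omega_i)$, where the $\boldsymbol\omega_i\in\mathbb R^d$ are independent standard Gaussian vectors. Each $\mathcal G_i$ is $L$-Lipschitz; for instance, it may be a class-conditional generator followed by a fixed CNN representation. Take $\kappa=f(\|\mathbf x-\mathbf x'\|^2/p)$, with $f$ completely monotone and $f(0),f'(0)$ finite. This kernel is positive semidefinite [22]. By convexity of $f$, it satisfies Assumption 2 with $a^2=2|f'(0)|/p$. The choice $f(t)=e^{-t}$ made in the experiments of [3] gives $\sigma^2=2L^2/p$.

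**Proportional regime:** If $L=O(1)$ and $n\asymp p$, the $s_j$ are predicted to $O(n^{-1/2})$ in root mean square and to $O(n^{-1/4})$ uniformly. A spike of bounded multiplicity, separated from the other $\gamma_l$ by a fixed gap, is predicted to $O(n^{-1/2})$. The assumptions of [3] on the class statistics and on the number of classes are not needed.

**Larger samples:** The root mean square error stays $O(L/\sqrt p)$ for every $n$, even when $n$ is exponentially large and the pairwise distances no longer concentrate uniformly. All the $s_j$, and the alignments of Theorem 2, are universal as long as $n=o(p^2/L^4)$.

**Small latent dimension:** The experiments of [3] use $d=100$ and $p=1024$. An $L$-Lipschitz image of a $d$-dimensional standard Gaussian vector has total variance at most $L^2d$. Data of total variance comparable to $p$ therefore force $L^2\gtrsim p/d$, which rules out $L=O(1)$ when $d\ll p$. Corollary 1(i) remains informative whenever $L^2=o(p)$. If $L^2\asymp p/d$, its root mean square error is $O(d^{-1/2})$, whatever $n$ and $p$.

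## 5. PROOFS

We may assume that the $\mathbf y_i$ lie in $\mathbb R^D$. Indeed, project them onto the first $D$ vectors of an orthonormal basis, which preserves (2), and let $D\to\infty$. The numbers $\mathbb Es_j$ converge by monotone convergence. The coefficients of $\Pi$ converge by dominated convergence, since each principal minor is at most the product of its independent diagonal entries. Lemma 1 and (3) pass to the limit.

### 5.1. Conditional characteristic polynomials

We use the following result [15, Theorem 4.1 and Corollary 4.4]. For independent, finitely supported vectors $\mathbf y_i$, the polynomial $\mathbb E\det(\lambda\mathbf I-\sum_i\mathbf y_i\mathbf y_i^\intercal)$ is real-rooted.

The determinant is affine in each $\mathbf y_i\mathbf y_i^\intercal$, so this polynomial depends only on the $\boldsymbol\Sigma_i$, and finite support is unnecessary. It has no negative root, and it equals $\lambda^{D-n}\Pi(\lambda)$. This proves Lemma 1. Real-rootedness persists when a deterministic symmetric matrix is added to the sum, because after a shift of $\lambda$ that matrix is a sum of deterministic terms $\mathbf v\mathbf v^\intercal$.

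We also need a classical fact.

**Fact.** *Let $q$ be real and monic, and let $h$ be real, of degree $\deg q-1$, with leading coefficient $h_0>0$. If $q-\tau h$ is real-rooted for all real $\tau$, then $h/q=\sum_rc_r/(\lambda-r)$, with $c_r\ge0$ and $\sum_rc_r=h_0$.*

Indeed, $h/q$ takes no nonzero real value on the upper half-plane. Being an open map, it takes no real value there at all. Its behavior at infinity shows that its imaginary part is negative, and this forces simple poles with positive residues.

For $S\subset[n]$, let $\mathbb E_S$ denote expectation given $(\mathbf y_l)_{l\in S}$. Let $\mathbf K^{(i)}$ be $\mathbf K$ without its $i$-th row and column, and put
$$p_S(z)=\mathbb E_S\det(z^2\mathbf I-\mathbf K),\qquad G_{S,i}(z)=\frac{z\,\mathbb E_S\det(z^2\mathbf I-\mathbf K^{(i)})}{p_S(z)}.$$
By Lemma 1, $p_S$ has $2n$ real roots. Let $\rho_S$ be their counting measure and $N_S(x)=\rho_S((x,\infty))$. The roots are $\pm\gamma_j$ when $S=\emptyset$ and $\pm s_j$ when $S=[n]$.

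**Lemma 2.** *There are probability measures $\nu_{S,i}$ with $G_{S,i}(z)=\int\frac{\nu_{S,i}(dr)}{z-r}$ and*
$$\sum_{i=1}^n\nu_{S,i}=\tfrac12\rho_S.\tag{6}$$
*For $i\notin S$, there are finitely many positive semidefinite matrices $\mathbf R_t$, indexed by real $t$, that sum to $\mathbf I$, depend only on $(\mathbf y_l)_{l\in S}$, and satisfy*
$$\frac1{G_{S\cup i,i}(z)}=z-\int\frac{\mu(dt)}{z-t},\qquad\frac1{G_{S,i}(z)}=z-\int\frac{\bar\mu(dt)}{z-t},\tag{7}$$
*where $\mu=\sum_t(\mathbf y_i^\intercal\mathbf R_t\mathbf y_i)\delta_t$ and $\bar\mu=\mathbb E_S\mu$.*

*Proof.* Let $\mathbf B=\sum_{l\ne i}\mathbf y_l\mathbf y_l^\intercal$, $q=\mathbb E_S\det(\lambda\mathbf I-\mathbf B)$ and $\mathbf A=\mathbb E_S\operatorname{adj}(\lambda\mathbf I-\mathbf B)$. For fixed $\mathbf y$ and real $\tau$, the polynomial
$$q-\tau\,\mathbf y^\intercal\mathbf A\mathbf y=\mathbb E_S\det(\lambda\mathbf I-\mathbf B-\tau\mathbf y\mathbf y^\intercal)$$
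is real-rooted. By the Fact, $\mathbf A/q=\sum_{r\ge0}\mathbf C_r/(\lambda-r)$, with $\mathbf C_r\succeq0$ and $\sum_r\mathbf C_r=\mathbf I$.

Set $\tau=1$, $\mathbf y=\mathbf y_i$ and $\lambda=z^2$, and pass to Gram matrices. This gives
$$\frac1{G_{S\cup i,i}(z)}=z-\sum_r\frac{z\,\mathbf y_i^\intercal\mathbf C_r\mathbf y_i}{z^2-r}.$$
Placing half of $\mathbf C_r$ at each of $t=\pm\sqrt r$ yields the first identity in (7). Averaging over $\mathbf y_i$ yields the second, since $G_{S\cup i,i}$ and $G_{S,i}$ have the same numerator.

By the Schur complement formula, $G_{S,i}$ is the Cauchy transform of the spectral measure, at the first basis vector $\mathbf e_0$, of
$$\mathbf T=\begin{bmatrix}0&\mathbf w^\intercal\\ \mathbf w&\operatorname{diag}(t)\end{bmatrix},\qquad w_t=\sqrt{\bar\mu(\{t\})},\quad t\in\operatorname{supp}\bar\mu.\tag{8}$$
The same holds for $G_{S\cup i,i}$, with $\mu$ in place of $\bar\mu$. Finally, differentiating the determinant gives $p_S'/p_S=2\sum_iG_{S,i}$, which is (6). ∎

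### 5.2. Revealing one sample

Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and let $\varphi_{x,\eta}(t)=\eta^{-1}\varphi((t-x)/\eta)$.

**Lemma 3.** *Let $i\notin S$, $x\in\mathbb R$, $\eta\ge2\sigma$ and $\delta=\sigma^2/\eta^2$. Put*
$$\ell=\nu_{S,i}([x-3\eta,x+3\eta]),\qquad\beta=\nu_{S,i}(u_{x,\eta}).$$
*Then:*

*i. $\big|\mathbb E_S\int\varphi_{x,\eta}(N_{S\cup i}-N_S)\big|\le C(\delta\sqrt{\ell\beta}+\delta^2\beta)$.*

*ii. $|\mathbb E_S\,\rho_{S\cup i}(u_{x,\eta})-\rho_S(u_{x,\eta})|\le C\delta\beta$.*

*iii. $\beta\le3\,\mathbb E_S\,\nu_{S\cup i,i}(u_{x,\eta})$.*

*Proof.* Dividing all vectors by $\eta$, we may take $\eta=1$ and $\sigma\le1/2$. All expectations below are over $\mathbf y=\mathbf y_i$. Write $u=u_{x,1}$, $\bar\nu=\nu_{S,i}$, $\nu=\nu_{S\cup i,i}$, and let $\bar G,G$ be the corresponding Cauchy transforms.

*Step 1: quadratic forms.* Let $\mathbf Q$ be symmetric, $Z=\mathbf y^\intercal\mathbf Q\mathbf y-\mathbb E\,\mathbf y^\intercal\mathbf Q\mathbf y$ and $b^2=\mathbb E\|\mathbf Q\mathbf y\|^2$. Then
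$$\|Z\|_2\le2\sigma b,\qquad\|Z\|_4\le C\sigma(b+\sigma\|\mathbf Q\|).\tag{9}$$
The first bound is the Poincaré inequality. For the second, apply that inequality to $Z^2$ and to $\|\mathbf Q\mathbf y\|^2$:
$$\mathbb EZ^4\le(\mathbb EZ^2)^2+16\sigma^2\,\mathbb E\,Z^2\|\mathbf Q\mathbf y\|^2,\qquad\mathbb E\|\mathbf Q\mathbf y\|^4\le b^4+4\sigma^2\|\mathbf Q\|^2b^2.$$
All moments are finite by (1), and Cauchy–Schwarz concludes. Separating real and imaginary parts extends (9) to complex symmetric $\mathbf Q$.

*Step 2: the relative change of the polynomial.* By (7),
$$X(z):=\frac{p_{S\cup i}(z)}{p_S(z)}-1=-\bar G(z)\int\frac{(\mu-\bar\mu)(dt)}{z-t}.$$
Almost surely $\mu$ is supported on $\operatorname{supp}\bar\mu$, where $\bar G$ vanishes. Hence $X(z)=\sum_r\xi_r/(z-r)$, where $r$ runs over $\operatorname{supp}\bar\nu$ and the $\xi_r$ are real and centered.

For a function $g$, set $\xi(g)=\sum_rg(r)\xi_r$. Computing the residues gives
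$$\xi(g)=-\int\chi_g\,d(\mu-\bar\mu),\qquad\chi_g(t)=\int\frac{g(r)}{r-t}\,\bar\nu(dr).$$
For the matrix (8), the vector $g(\mathbf T)\mathbf e_0$ has coordinates $\bar\nu(g)$ and $w_t\chi_g(t)$, and its squared norm is $\bar\nu(|g|^2)$. In particular, $\chi_1=0$ on $\operatorname{supp}\bar\mu$. Therefore
$$\bar\mu(|\chi_g|^2)\le\bar\nu(|g|^2),\qquad\chi_g(t)=\int\frac{g(r)-g(t)}{r-t}\,\bar\nu(dr)\quad(t\in\operatorname{supp}\bar\mu).$$

Let $\mathbf Q=\sum_{t\in\operatorname{supp}\bar\mu}\chi_g(t)\mathbf R_t$. Since $\sum_t\mathbf R_t=\mathbf I$, Cauchy–Schwarz gives $\|\mathbf Q\mathbf v\|^2\le\sum_t|\chi_g(t)|^2\,\mathbf v^\intercal\mathbf R_t\mathbf v$ for every real $\mathbf v$. So (9) yields
$$\|\xi(g)\|_2\le2\sigma\,\bar\nu(|g|^2)^{1/2},\qquad\|\xi(g)\|_4\le C\sigma\,\bar\nu(|g|^2)^{1/2}+C\sigma^2\sup_t\int\Big|\frac{g(r)-g(t)}{r-t}\Big|\bar\nu(dr).\tag{10}$$

*Step 3: near and far roots.* Let $\theta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $[x-2,x+2]$ and to 0 outside $[x-3,x+3]$. With $g_z(r)=1/(z-r)$, we have $X(z)=\xi(g_z)$. Put
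$$X_{\rm n}(z)=\xi(\theta g_z),\qquad X_{\rm f}=X-X_{\rm n}.$$
Take $z$ in the box $\mathcal B=\{|\operatorname{Re}z-x|\le1,\ 0<v\le1\}$, where $v=\operatorname{Im}z$. Then $|g_z(r)|\le C\sqrt{u(r)}/v$, and the divided differences of $g_z$ and $\theta g_z$ at $(r,t)$ are at most $C\sqrt{u(r)}/v^2$. By (10),
$$\|X_{\rm n}\|_2\le\frac{2\sigma\sqrt\ell}v,\qquad\|X\|_4+\|X_{\rm f}\|_4\le\frac{C\sigma\sqrt\beta}{v^2}.\tag{11}$$

By (7), $1+X$ is a ratio of two points of the upper half-plane. Hence $U=\arg(1+X)\in(-\pi,\pi)$ is harmonic there. It is the sum of $\arg(z-r)$ over the roots of $p_{S\cup i}$, minus the same sum for $p_S$. Its boundary values are thus $\pi(N_{S\cup i}-N_S)$.

Let $H(X)=X-X^2/2+X^3/3$. Taylor's formula for $|X|\le1/2$, and the bound $|U|\le\pi$ otherwise, show that
$$|U-\operatorname{Im}X|\le C|X|^2,\qquad|U-\operatorname{Im}H(X)|\le C|X|^4.\tag{12}$$

The function $X_{\rm f}$ is analytic near $\overline{\mathcal B}$ and real on the real axis. So $V=U-\operatorname{Im}H(X_{\rm f})$ is bounded and harmonic on $\mathcal B$, with the same values as $U$ on the real axis. In $H(X)-H(X_{\rm f})$, the linear term $X_{\rm n}$ has mean zero. The remaining terms are bounded by
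$$C|X_{\rm n}|\big(|X|+|X_{\rm f}|+|X|^2+|X_{\rm f}|^2\big).$$
Since $\sigma,\beta\le1$, the bounds (11) and (12) give
$$|\mathbb EV(z)|\le C\big(\sigma^2\sqrt{\ell\beta}+\sigma^4\beta\big)v^{-8},\qquad\mathbb E|V(z)|\le Cv^{-8}.\tag{13}$$

*Step 4: proof of (i).* Let $\zeta$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Define
$$\Psi(t,v)=\zeta(v)\sum_{k=0}^4(-1)^k\varphi^{(2k)}(t-x)\frac{v^{2k+1}}{(2k+1)!}.$$
Then $\Psi(t,0)=0$ and $\partial_v\Psi(t,0)=\varphi(t-x)$. The Laplacian telescopes for $v\le1/2$, so $|\nabla^2\Psi|\le Cv^9$ on $\mathcal B$.

Apply Green's formula on $\mathcal B\cap\{v>v_0\}$ and let $v_0\to0$. The boundary term $\Psi\,\partial_vV$ is bounded and tends to zero except at finitely many points. We obtain
$$\pi\int\varphi_{x,1}(N_{S\cup i}-N_S)=-\iint_{\mathcal B}V\,\nabla^2\Psi.$$
Taking expectations and using (13) proves (i).

*Step 5: proof of (ii) and (iii).* Let $z_0=x+\mathrm i$. On the disc $|z-z_0|\le1/2$, the harmonic function $\mathbb EU$ is bounded by $C\sigma^2\beta$, by (10), (12) and $\mathbb EX=0$. Its gradient at $z_0$ obeys the same bound. The horizontal derivative of $U$ at $z_0$ is $\rho_S(u)-\rho_{S\cup i}(u)$, which proves (ii).

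Finally, $\bar G=G(1+X)$. At $z_0$ we have $-\operatorname{Im}\bar G=\beta$, $-\operatorname{Im}G=\nu(u)$ and $|G|^2\le\nu(u)$. Hence
$$\beta\le\nu(u)+\sqrt{\nu(u)}\,|X(z_0)|\le\tfrac32\nu(u)+\tfrac12|X(z_0)|^2.$$
By (10), $\mathbb E|X(z_0)|^2\le4\sigma^2\beta\le\beta$, and (iii) follows. ∎

### 5.3. Revealing the samples in random order

Write $\rho=\rho_\emptyset$, $N=N_\emptyset$ and $M_S=\mathbb EN_S$.

**Lemma 4.** *There is a universal $C_0\ge2$ such that, for all $S\subset[n]$, $x\in\mathbb R$, $\eta\ge C_0\sigma$ and $0<\varepsilon\le1$,*
$$\mathbb E\rho_S(u_{x,\eta})\le2\rho(u_{x,\eta}),\tag{14}$$
$$\Big|\int\varphi_{x,\eta}(M_S-N)\Big|\le C\varepsilon\,\mathbb E\rho_T([x-3\eta,x+3\eta])+\frac C\varepsilon\Big(\frac\sigma\eta\Big)^4\rho(u_{x,\eta}).\tag{15}$$
*Here $T$ is a random subset of $S$, independent of the data, whose law depends only on $S$.*

*Proof.* We may assume $m=|S|\ge1$. Order $S$ uniformly at random as $i_1,\dots,i_m$, and let $S_k=\{i_1,\dots,i_k\}$. Let $\ell_k,\beta_k$ be the quantities of Lemma 3 for the pair $(S_{k-1},i_k)$. Put $A=\max_{S'\subset[n]}\mathbb E\rho_{S'}(u_{x,\eta})$.

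Given $S_{k-1}$, the index $i_k$ is uniform among $m-k+1$ indices. So (6) gives
$$\mathbb E\ell_k\le\frac{\mathbb E\rho_{S_{k-1}}([x-3\eta,x+3\eta])}{m-k+1},\qquad\mathbb E\beta_k\le\frac A{m-k+1}.$$
Given $S_k$, the index $i_k$ is uniform in $S_k$. So Lemma 3(iii) and (6) also give $\mathbb E\beta_k\le3A/k$. Combining the two bounds, $\mathbb E\beta_k\le6A/m$ for every $k$.

Summing Lemma 3(ii) over $k$ and maximizing over $S$ yields $A\le\rho(u_{x,\eta})+C\delta A$. This proves (14) if $C_0$ is large enough.

Next let $\varepsilon_k=\varepsilon\sqrt{(m-k+1)/m}$. By Lemma 3(i), step $k$ contributes at most $C\,\mathbb E(\varepsilon_k\ell_k+\delta^2\beta_k/\varepsilon_k)$ to the left side of (15). The weights $(m(m-k+1))^{-1/2}$ sum to at most 2. Choose $k$ with probability proportional to these weights and set $T=S_{k-1}$. Summing over $k$ and using (14) gives (15). ∎

### 5.4. Proof of Theorem 1 and Corollary 1

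Denote the weight in (3) by $u=u_{x_0,w}$. For $\eta\le w$, a shift by $O(\eta)$ changes $u$ by a bounded factor. The convolution rule for Cauchy densities gives
$$\frac1\eta\int u(x)\,\rho(u_{x,\eta})\,dx\le2\pi\rho(u).\tag{16}$$
We measure the part of $M_S-N$ that a displacement by $\eta$ cannot explain:
$$e_S(x,\eta)=\big(M_S(x)-N(x-\eta)\big)_++\big(N(x+\eta)-M_S(x)\big)_+,$$
$$\mathcal D(\eta)=\max_{S\subset[n]}\frac1\eta\int u(x)\,e_S(x,\eta)\,dx.$$

*Step 1: an initial bound.* Let $C_0\sigma\le\eta\le w$, and let $J(x)$ be the left side of (15). Since $M_S$ and $N$ are nonincreasing,
$$M_S(x+\eta)-N(x-\eta)\le J(x),\qquad N(x+\eta)-M_S(x-\eta)\le J(x).\tag{17}$$
Lemma 4 with $\varepsilon=1$ gives $J(x)\le C\rho(u_{x,\eta})$, because $u_{x,\eta}\ge1/10$ on $[x-3\eta,x+3\eta]$. By (16) and (17),
$$\mathcal D(2\eta)\le C\rho(u).\tag{18}$$

*Step 2: self-improvement.* The definition of $e_T$ gives
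$$\mathbb E\rho_T([x-3\eta,x+3\eta])\le N(x-5\eta)-N(x+5\eta)+\sum_\pm\mathbb E\,e_T(x\pm4\eta,\eta).\tag{19}$$
Put
$$a(x)=M_S(x+6\eta)-N(x-5\eta),\qquad b(x)=N(x+5\eta)-M_S(x-6\eta).$$
Both are at most $J(x)$, by (17). If $a(x)>0$, then
$$N(x-5\eta)-N(x+5\eta)\le M_S(x+6\eta)-N(x+5\eta)\le e_S(x+6\eta,\eta).$$
If $b(x)>0$, the same difference is at most $N(x-5\eta)-M_S(x-6\eta)\le e_S(x-6\eta,\eta)$. In every case, (15) and (19) therefore give
$$a(x)_++b(x)_+\le C\varepsilon\sum_\pm\Big(e_S(x\pm6\eta,\eta)+\mathbb E\,e_T(x\pm4\eta,\eta)\Big)+\frac C\varepsilon\Big(\frac\sigma\eta\Big)^4\rho(u_{x,\eta}).$$

Now $e_S(x,11\eta)=a(x-6\eta)_++b(x+6\eta)_+$. Integrating against $u$ and using (16),
$$\mathcal D(11\eta)\le C_1\varepsilon\,\mathcal D(\eta)+\frac C\varepsilon\Big(\frac\sigma\eta\Big)^4\rho(u),$$
with $C_1\ge1$ universal. Choose $\varepsilon$ so that $C_1\varepsilon=11^{-4}/2$. Then $F(\eta)=(\eta/\sigma)^4\mathcal D(\eta)$ satisfies $F(11\eta)\le\frac12F(\eta)+C\rho(u)$. By (18), $F(\eta)\le C\rho(u)$ for $2C_0\sigma\le\eta\le\min(w,22C_0\sigma)$. Induction gives
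$$\mathcal D(\eta)\le C(\sigma/\eta)^4\rho(u)\qquad(2C_0\sigma\le\eta\le w).\tag{20}$$

*Step 3: from counting functions to ordered roots.* Let $\eta=\Delta/3$. We may assume $\eta\ge2C_0\sigma$, since otherwise (3) holds trivially for large $C$. List the numbers $\pm s_j$ in decreasing order as $t_1,\dots,t_{2n}$, and the numbers $\pm\gamma_j$ as $\gamma_1,\dots,\gamma_{2n}$. Let $\bar t_j=\mathbb Et_j$, $\bar N(x)=\#\{j:\bar t_j>x\}$ and $M=M_{[n]}$.

If $|\bar t_j-x|\ge\eta$, then (1) gives
$$\mathbb P\{|t_j-\bar t_j|\ge|\bar t_j-x|\}\le C(\sigma/\eta)^4u_{x,\eta}(\bar t_j)\le C(\sigma/\eta)^4\,\mathbb Eu_{x,\eta}(t_j).$$
The last step uses $\mathbb P\{|t_j-\bar t_j|\le\eta\}\ge3/4$. Summing over $j$ and using (14), both $\bar N(x+\eta)-M(x)$ and $M(x)-\bar N(x-\eta)$ are at most $C(\sigma/\eta)^4\rho(u_{x,\eta})$. Hence
$$\big(\bar N(x+\eta)-N(x-\eta)\big)_++\big(N(x+\eta)-\bar N(x-\eta)\big)_+\le e_{[n]}(x,\eta)+C(\sigma/\eta)^4\rho(u_{x,\eta}).$$

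Both sequences are ordered. The left side therefore counts the indices $j$ for which one of $\gamma_j,\bar t_j$ is at most $x-\eta$ and the other exceeds $x+\eta$. Every $j$ with $|\bar t_j-\gamma_j|>3\eta$ is counted for all $x$ in an interval of length $\eta$ lying within distance $2\eta$ of $\gamma_j$. Integrating against $u/\eta$ and using (16) and (20),
$$\sum_{j:\ |\bar t_j-\gamma_j|>\Delta}u(\gamma_j)\le C(\sigma/\Delta)^4\rho(u).$$
As $x_0\ge0$, we have $\rho(u)\le2\sum_{j\le n}u(\gamma_j)$. This proves (3), and (4) follows as $w\to\infty$. ∎

*Proof of Corollary 1.* Integrating (4) against $2t\,dt$ over $t\ge1$ gives $\sum_j(\mathbb Es_j-\gamma_j)^2\le Cn\sigma^2$. Choosing $t$ so that the right side of (4) is below 1 gives $\max_j|\mathbb Es_j-\gamma_j|\le C\sigma n^{1/4}$.

For (iii), take $x=\gamma_j$ and $w=\Delta$ in (3). If $|\mathbb Es_j-\gamma_j|>\Delta$, then $1\le C(\sigma/\Delta)^4(k+n\Delta^2/g^2)$, so $\Delta\le C(\sigma k^{1/4}+\sigma^2\sqrt n/g)$.

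In all three cases we conclude with $\mathbb E|s_j-\mathbb Es_j|^4\le C\sigma^4$, which follows from (1). ∎

### 5.5. Proof of Theorem 2

Appending deterministic coordinates to the $\mathbf y_i$ preserves (2). Hence $\mathbf K+\mathbf C$ is of the form (2) for every deterministic $\mathbf C\succeq0$. The new second moments depend only on $\mathbf C$ and on the original means and covariances.

*(i)* Apply the previous results to $\mathbf K+\tau\mathbf 1\mathbf 1^\intercal$, using
$$\det(\lambda\mathbf I-\mathbf K-\tau\mathbf 1\mathbf 1^\intercal)=\det(\lambda\mathbf I-\mathbf K)-\frac{\tau n}\lambda\det(\lambda\mathbf I-\mathbf{PKP}).$$
As $\tau\to\infty$, the largest root tends to infinity, where the weight in (3) vanishes. The other $n-1$ roots converge to those of $\lambda^{-1}\det(\lambda\mathbf I-\mathbf{PKP})$. The same holds for the expected polynomials. By interlacing, the remaining $n-1$ eigenvalues are at most $\|\mathbf K\|$, so the expectations of their square roots converge. Thus real-rootedness and (3) pass to the limit. The last index has $s_n=\gamma_n=0$. The $s_j$ are the singular values of $[\mathbf y_1,\dots,\mathbf y_n]\mathbf P$ and still obey (1), so Corollary 1 follows as before.

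*(ii)* Let $h(\lambda)=\mathbf b^\intercal\mathbb E\operatorname{adj}(\lambda\mathbf I-\mathbf{PKP})\mathbf b$. The expected characteristic polynomial of $\mathbf{PKP}+\tau\mathbf b\mathbf b^\intercal$ is $\Pi-\tau h$.

For $\tau\ge0$, this matrix is $\mathbf P(\mathbf K+\tau\mathbf b\mathbf b^\intercal)\mathbf P$, so (i) applies to it. For $\tau<0$, apply (i) to $\mathbf K+|\tau|(\mathbf I-\mathbf b\mathbf b^\intercal)$, whose centered version agrees on $\mathbf 1^\perp$ with $\mathbf{PKP}+\tau\mathbf b\mathbf b^\intercal+|\tau|\mathbf I$. Thus $\Pi-\tau h$ is real-rooted for all real $\tau$.

By the Fact, $h/\Pi=\sum_l\alpha_l/(\lambda-r_l)$ with probability weights $\alpha_l$, and $\alpha_j=h(r_j)/\Pi'(r_j)$. So $\Pi-\tau h$ is the characteristic polynomial of $\operatorname{diag}(r_l)+\tau\mathbf w\mathbf w^\intercal$, where $w_l=\sqrt{\alpha_l}$.

Let $\epsilon=\sigma n^{1/4}\to0$ and $\tau=\sqrt\epsilon\,(1+r_j)$. By Corollary 1(ii), with probability tending to one, the $j$-th eigenvalue of $\mathbf{PKP}$ is separated from the others by at least $g(1+r_j)/2$. First-order perturbation theory then shows that adding $\tau\mathbf b\mathbf b^\intercal$ moves this eigenvalue by
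$$\tau(\mathbf b^\intercal\mathbf v_j)^2+O(\tau\sqrt\epsilon/g).$$
It likewise moves the root $r_j$ by $\tau\alpha_j+O(\tau\sqrt\epsilon/g)$. By Corollary 1(ii) again, the eigenvalue and the root differ by $O_{\mathbb P}(\epsilon(1+r_j))$, both before and after the perturbation. Dividing by $\tau$ gives $(\mathbf b^\intercal\mathbf v_j)^2=\alpha_j+O_{\mathbb P}(\sqrt\epsilon)$. ∎

### 5.6. Proof of Proposition 1

*(i)* Take $\mathbf y_i=\frac\sigma2(10+\xi_i)\mathbf e_i$, with independent $\xi_i$ that are either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. The uniform law has Poincaré constant $12/\pi^2<4$, so both models satisfy (2), with the same means and covariances. Their singular values are the ordered numbers $\frac\sigma2|10+\xi_i|$.

For a uniform random index $j$, the pair $\frac2\sigma(s_j,s_j')$ is a coupling of the two laws of $|10+\xi_1|$. These are distinct fixed laws, so their quadratic Wasserstein distance is a positive constant.

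*(ii)* Let $(\omega_0,\boldsymbol\omega)$ be standard Gaussian in $\mathbb R^{1+p}$. Let $h$ be $1+\sigma\omega_0/2$, clipped to $[1/2,3/2]$, and set
$$\mathbf x=\sqrt p\;h\;\operatorname{proj}(\boldsymbol\omega/\sqrt p),$$
where $\operatorname{proj}$ is the projection onto the unit ball. This generator has $L\le\sigma\sqrt p/2+3/2$, so $2L^2/p\le\sigma^2$ for large $p$.

Fix $n$ and let $p\to\infty$. The entries of $\mathbf K$ are bounded, and $\mathbf K$ converges in probability to
$$\operatorname{diag}(1-v_i^2)+\mathbf v\mathbf v^\intercal,\qquad v_i=e^{-h_i^2}.$$
The characteristic polynomial of this limit is affine in each $v_i^2$. Hence $\gamma_2^2,\dots,\gamma_n^2$ all converge to $1-\mathbb Ev_1^2$.

For $n\ge C$, with probability at least $1/2$, at least $n/10$ samples have $\omega_0>1$ and at least $n/10$ have $\omega_0<-1$. The values $1-v_i^2$ of these two groups are separated by $c\sigma$. One group therefore lies in a half-line at distance at least $c\sigma/2$ from $1-\mathbb Ev_1^2$. By interlacing, so do at least $n/10-2$ eigenvalues of index $j\ge2$. These eigenvalues lie in $[0,1]$, so their square roots differ from the limiting $\gamma_j$ by at least $c\sigma/4$. The claim follows for large $p$. ∎

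## 6. CONCLUSION

For a positive semidefinite kernel and independent samples whose features satisfy a Poincaré inequality, second moments of the features determine the spectrum, in root mean square, as accurately as concentration allows. This holds at every sample size and for any number of classes.

The moments in question are those of the features, not of the inputs, and indefinite kernels are not covered. For individual eigenvalues, our uniform bound $\sigma n^{1/4}$ vanishes only when $n=o(\sigma^{-4})$. We have not determined whether it can be replaced by $\sigma\log n$.
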